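# On the Overfitting Time of Convex Meta-Learning and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a convex meta-learner can be trained before it overfits its training tasks. Proximal meta-learning with exact task-specific learning is projected gradient descent on smooth convex functions, so we answer the question for that algorithm in general. Take $m\ge2$ samples, convex $H$-smooth losses, a ball of radius $D$, gradient noise $\nu$ at the optimum, and $T$ steps of size $\gamma\le 1/H$ with $\tau=\gamma HT\ge1$. The worst-case expected excess risk, over all dimensions, is of order

$$\frac{HD^2}{\tau}+\frac{\nu D}{\sqrt m}+\min\left\{HD^2,\ \frac{\tau}{m}\left(\frac{\nu D}{\sqrt m}+\frac{HD^2}{m}\right)\right\}.$$

At unit scale, the upper bound improves the overfitting term given by uniform stability from $\tau/m$ to $\tau/m^{3/2}$. The lower bound holds in dimension polynomial in $m$. It shows that gradient descent can drive the training loss to zero on a realizable problem while its risk stays constant. We then bound the excess transfer risk of proximal meta-learning with convex $G$-Lipschitz losses and $n$ examples per task. The bound is tight for all $\tau\ge1$ when the regularization parameter lies between $G/(D\sqrt n)$ and $G/D$.

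## 1 Introduction

A learner with few examples of a task can compensate with experience from related tasks. Meta-learning stores this experience in a pre-trained model, which is fitted on $m$ training tasks and then adapted to a new one. The same tasks are revisited many times during pre-training, so the model may end up serving those tasks and no others.

In the proximal framework of Denevi et al. [2019] and Zhou et al. [2019], adaptation is empirical risk minimization regularized towards the pre-trained model. Wang and Arora [2024] study this framework through algorithmic stability. For exact adaptation, they state a generalization bound that does not depend on the number of meta-training iterations. Such a bound would mean that pre-training never has to be stopped.

We show that it does have to be stopped, even when all tasks share a minimizer, and we determine when. This requires tight bounds for gradient descent (GD) on smooth convex losses over a bounded domain. To our knowledge, these were not available. Our contributions are the following.

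1. We prove a new stability bound for projected GD on smooth convex losses (Theorem 3.2). It tracks the influence of all samples together, and it improves on the analysis of Hardt et al. [2016] by a polynomial factor.

2. We prove a matching lower bound on the excess risk, for every noise level and every training time $\tau\ge1$ (Theorems 4.3 and 4.4). In the realizable case, Zhang et al. [2023] conjectured that the known upper bound could be improved for long training. We show that it cannot.

3. We obtain matching bounds on the excess transfer risk of proximal meta-learning with exact adaptation, for convex Lipschitz losses and regularization $G/(D\sqrt n)\le\lambda\le G/D$ (Theorem 4.6). This refutes and replaces the iteration-independent bound of Wang and Arora [2024].

4. We extend the upper bound to multi-pass stochastic gradient descent (SGD). We also show that the classical term $\gamma T/m$ is necessary for Lipschitz losses when smoothness is unrestricted.

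| Algorithm | Convex loss | Earlier upper bound | This paper |
|---|---|---|---|
| GD | smooth, $\nu=1$ | $\frac1\tau+\frac\tau m$ | $\Theta\big(\frac1\tau+\frac1{\sqrt m}+\frac{\tau}{m^{3/2}}\big)$ |
| GD | smooth, realizable | $\frac1\tau+\frac\tau{m^2}$ | $\Theta\big(\frac1\tau+\frac\tau{m^2}\big)$ |
| Averaged SGD, $E\ge1$ passes, $\gamma=\frac1{8\sqrt m}$ | smooth, $\nu=1$ | $\frac E{\sqrt m}$ | $O\big(\frac1{\sqrt m}+\frac Em\big)$ |
| Averaged GD, $\gamma\sqrt T\le1$ | 1-Lipschitz | $\frac1{\gamma T}+\gamma\sqrt T+\frac{\gamma T}m$ | $\Omega\big(\frac{\gamma T}m\big)$ |

Table 1: Worst-case expected excess risk with projection on the unit ball. Smooth losses have $H=1$, and all entries are truncated at 1.

### 1.1 Related Work

**Algorithmic Stability Analysis.** Hardt et al. [2016] applied the uniform stability of Bousquet and Elisseeff [2002] to gradient methods, and Bassily et al. [2020] treated non-smooth losses. Lei and Ying [2020], Schliserman and Koren [2022] and Nikolakakis et al. [2023] obtained faster rates under low noise, including the realizable upper bound in Table 1. Our Lemma 3.1 uses a divergence inequality from discrete Malliavin calculus [Decreusefond and Halconruy, 2019], which is related to the second-moment argument of Feldman and Vondrák [2018]. The new step is to pay for its error term with the contraction of GD.

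**Lower Bounds for Gradient Methods.** The closest work is that of Zhang et al. [2023]. They show that $\tau/m$ is tight for noisy smooth problems when the iterates are not projected. For realizable problems they leave a gap between $1/m$ and $\tau/m^2$. For non-smooth losses, Amir et al. [2021] prove that the term $\gamma\sqrt T$ is necessary, and Burla and Livni [2026] prove a lower bound of order $\sqrt{\gamma T/m^{3/2}}$. Our noisy construction has the same $m^{3/2}$ time scale.

We borrow three devices:

- penalties along nearly orthogonal directions [Feldman, 2016];
- encoding the sample in the iterate [Livni, 2024, Schliserman et al., 2025];
- smooth convex interpolation [Taylor et al., 2017].

The cascade of encodings based on Lemma 4.2 appears to be new.

**Theoretical Guarantees for Meta-Learning.** Baxter [2000] introduced the model of i.i.d. tasks, and Maurer [2005] analyzed it through stability. Fallah et al. [2021] treat strongly convex objectives. Denevi et al. [2019, 2020] and Khodak et al. [2019] give guarantees in terms of the spread of the task minimizers. Their methods process each task once, so long training does not arise.

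## 2 Problem Setup and Preliminaries

**Notation.** Norms are Euclidean and $[m]=\{1,\dots,m\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The domain $\mathcal W\subset\mathbb R^d$ is closed and convex, contains the origin, and lies in the centered ball of radius $D$. Its projection map is $\Pi_{\mathcal W}$. In all lower bounds, $\mathcal W$ is the ball itself.

**Meta-Learning.** The loss $\ell(\cdot,z)$ is convex and $G$-Lipschitz on $\mathcal W$. We write $L(u,\mathcal D)$ for its mean under a task $\mathcal D$, and $L(u,\mathcal S)$ for its average over a sample $\mathcal S$. Tasks $\mathcal D_1,\dots,\mathcal D_m$ are drawn independently from $\mu$, and the learner sees $\mathcal S_j\sim\mathcal D_j^n$.

We say that $\mu$ has *spread* at most $\sigma\le D$ if there are $\bar w\in\mathcal W$ and minimizers $u_{\mathcal D}$ of $L(\cdot,\mathcal D)$ over $\mathcal W$ with $\mathbb E\|u_{\mathcal D}-\bar w\|^2\le\sigma^2$. A meta-parameter $w$ is adapted by

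$$u(w,\mathcal S)=\operatorname*{argmin}_{u\in\mathcal W}\ L(u,\mathcal S)+\frac\lambda2\|u-w\|^2. \tag{1}$$

Its *excess transfer risk* is

$$\mathcal E_{\rm risk}(w)=\mathbb E_{\mathcal D\sim\mu}\,\mathbb E_{\mathcal S\sim\mathcal D^n}\big[L(u(w,\mathcal S),\mathcal D)-L(u_{\mathcal D},\mathcal D)\big].$$

We study Algorithm 1 of Wang and Arora [2024] with exact task-specific learning.

> **Algorithm 1** (Proximal meta-learning). Set $w_0=0$. For $t=0,\dots,T-1$, let
> $$w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{\gamma\lambda}m\sum_{j=1}^m\big(w_t-u(w_t,\mathcal S_j)\big)\Big).$$
> Return $w_T$.

**Smooth Problems.** A *smooth problem* is a distribution of losses $f(\cdot,z)$ that are convex and $H$-smooth on $\mathbb R^d$. Let $F=\mathbb E_zf(\cdot,z)$, and let $w^*$ minimize $F$ over $\mathcal W$. The problem has *noise* at most $\nu$ if

$$\mathbb E\|\nabla f(w^*,z)-\nabla F(w^*)\|^2\le\nu^2.$$

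It is *realizable* if $f\ge0$ and $f(w^*,z)=0$ for all $z$, in which case $\nu=0$. Given i.i.d. $z_1,\dots,z_m$, put $\widehat F=\frac1m\sum_jf(\cdot,z_j)$. Projected GD is

$$w_0=0,\qquad w_{t+1}=\Pi_{\mathcal W}\big(w_t-\gamma\nabla\widehat F(w_t)\big).$$

For smooth problems we always assume $\gamma\le1/H$, and we write

$$\tau=\gamma HT,\qquad \varepsilon_m=\frac{\nu D}{\sqrt m}+\frac{HD^2}m,\qquad \bar w_T=\frac1T\sum_{t=1}^Tw_t.$$

The minimum value $f(w,\mathcal S)$ in (1) is a Moreau envelope. It is convex and $\lambda$-smooth on $\mathbb R^d$, with gradient $\lambda(w-u(w,\mathcal S))$. Hence Algorithm 1 is projected GD with $z_j=\mathcal S_j$ and $H=\lambda$.

## 3 Stability on a Bounded Domain

For a random vector $X$ that depends on the sample, let $X^{(i)}$ be its value when $z_i$ is replaced by an independent copy. Any internal randomness is kept fixed.

**Definition** (On-average model stability [Lei and Ying, 2020]). We set

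$$\operatorname{Stab}(w)=\frac1m\sum_{i=1}^m\mathbb E\|w-w^{(i)}\|^2.$$

The classical argument lets every sample push the iterate in its own direction at every step. On a bounded domain, the $m$ samples cannot all do so unless the gradient of each sample reacts to the others. For smooth convex losses, such reactions cause contraction. The next lemma quantifies this balance.

Let $\partial_iX=X-\mathbb E_{z_i}X$. Write $\langle X,Y\rangle_2=\mathbb E\langle X,Y\rangle$, with norm $\|\cdot\|_2$.

**Lemma 3.1.** In a smooth problem, let $w$ be any $\mathcal W$-valued function of the sample and of independent randomness. Put

$$g_j=\nabla f(w,z_j),\qquad V=\sum_i\|\partial_ig_i\|_2^2,\qquad Q=\sum_{i\ne j}\|\partial_ig_j\|_2^2.$$

Then

$$\sum_{i,j}\langle\partial_iw,\partial_ig_j\rangle_2\ \ge\ \frac QH-D\sqrt{V+Q}.$$

Applying the lemma at every iteration gives the stability bound.

**Theorem 3.2.** For a smooth problem with noise $\nu\le HD\sqrt m$, projected GD satisfies

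$$\operatorname{Stab}(w_T)\le\frac{28D^2}m+\frac{48\,\tau\,\varepsilon_m}{Hm}.$$

The excess risk depends on this squared distance linearly, even in the presence of noise.

**Lemma 3.3.** In a smooth problem, every $\mathcal W$-valued output $w$ satisfies

$$\mathbb EF(w)-F(w^*)\le2\,\mathbb E\big[\widehat F(w)-\widehat F(w^*)\big]+\frac{2\nu D}{\sqrt m}+H\operatorname{Stab}(w).$$

## 4 Bounding Excess Risk

### 4.1 Convex and Smooth Losses

**Theorem 4.1.** For every smooth problem with noise at most $\nu$, projected GD with $\gamma\le1/H$ satisfies

$$\mathbb EF(w_T)-F(w^*)\ \lesssim\ \frac{HD^2}\tau+\frac{\nu D}{\sqrt m}+\min\Big\{HD^2,\ \frac\tau m\,\varepsilon_m\Big\}. \tag{2}$$

The choice $\tau=m$ gives risk $O(\varepsilon_m)$ without knowledge of $\nu$. When $H=D=\nu=1$, the risk is $O(1/\sqrt m)$ throughout $\sqrt m\le\tau\le m$. Uniform stability certifies this rate only at the left end of the interval, and it is vacuous at the right end.

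### 4.2 Matching Lower Bounds

We construct losses on which GD writes down its training set in increasingly sensitive encodings. Each example carries a label $\theta\in[N]$, where $N=4m^2$. For $m$-element sets $A,A'\subset[N]$, let

$$\rho_k(A,A')=\min\{1,\ k|A\setminus A'|/m\}.$$

**Lemma 4.2** (Codes of order $k$). Let $m\ge2$ and $k\in[m]$. In dimension $\operatorname{poly}(m)$ there are unit vectors $\Psi_A$, and vectors $X_{\theta,A}$ of norm at most 1 for $\theta\in A$, with the following properties for all $\theta\in A\cap A'$.

- **(a)** $\sum_{\theta'\in A}X_{\theta',A}=0$ and $\langle X_{\theta,A},\Psi_A\rangle=0$.
- **(b)** $\|\Psi_A-\Psi_{A'}\|^2$ and $\|X_{\theta,A}-X_{\theta,A'}\|^2$ are at most $3\rho_k(A,A')$.
- **(c)** $\langle X_{\theta,A},\Psi_{A'}\rangle\le-\rho_k(A,A')/(16\sqrt{km})$.

For $k=1$, one can take $\Psi_A=m^{-1/2}\sum_{\theta\in A}e_\theta$.

The vectors $X_{\theta,A}$ serve as components of the individual gradients. By (a), they cancel in the average and do not move the iterate. By (c), they leave room in the convexity inequalities between the trajectories of different training sets. We spend this room on writing a code of order $4k$, which takes time $O(km)$. After time $O(m^2)$, replacing one example changes the iterate by a constant.

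**Theorem 4.3.** Let $m\ge2$, $\gamma\le1/H$ and $\tau\ge C_1m$, where $C_1=2^{27}$. There is a realizable smooth problem in dimension $\operatorname{poly}(m)$ on which, with probability at least $7/8$, the projection is never active, $\widehat F(w_t)\to0$, and

$$\min\{F(w_t),F(\bar w_t)\}\ \gtrsim\ HD^2\min\{1,\tau/m^2\}\qquad\text{for all }t\ge T.$$

Thus the implicit bias of GD does not ensure generalization on smooth realizable problems, with or without projection. Noise makes overfitting start earlier.

**Theorem 4.4.** Let $m\ge2$, $\gamma\le1/H$, $\tau\ge1$ and $\nu\ge0$. There is a smooth problem in dimension $\operatorname{poly}(m)$, with noise at most $\nu$, on which $\mathbb EF(w_T)-F(w^*)$ is at least a constant times the right-hand side of (2).

The problems in these theorems depend on $m$, $\gamma$ and $T$.

### 4.3 Excess Transfer Risk

For meta-learning, the noise level is controlled by

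$$s=\sigma+\frac G{\lambda\sqrt n}.$$

**Lemma 4.5.** For convex $G$-Lipschitz losses and spread at most $\sigma$, the smooth problem defined by (1) has noise at most $2\lambda s$. Moreover, every $w\in\mathcal W$ satisfies

$$\mathcal E_{\rm risk}(w)\le F(w)-F(w^*)+2\lambda s^2.$$

**Theorem 4.6.** Suppose the loss is convex and $G$-Lipschitz, and the spread is at most $\sigma\le D$. Run Algorithm 1 with $\gamma\le1/\lambda$, and put $\tau=\gamma\lambda T$. Then

$$\mathbb E\,\mathcal E_{\rm risk}(w_T)\ \lesssim\ \lambda\sigma^2+\frac{G^2}{\lambda n}+\frac{\lambda D^2}\tau+\min\left\{\lambda D^2,\ \frac\tau m\left(\frac{\lambda\sigma D}{\sqrt m}+\frac{GD}{\sqrt{mn}}+\frac{\lambda D^2}m\right)\right\}. \tag{3}$$

If $m\ge2$, $\tau\ge1$ and $G/(D\sqrt n)\le\lambda\le G/D$, then some such problem in dimension $\operatorname{poly}(m,n)$ attains (3) up to a constant.

To tune the algorithm, put $r=\sigma+D/\sqrt m$ and $\lambda=G/(r\sqrt n)$. Then (3) gives

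$$\mathbb E\,\mathcal E_{\rm risk}(w_T)\lesssim\frac{G\sigma}{\sqrt n}+\frac{GD}{\sqrt{mn}}\qquad\text{whenever}\qquad\frac{D^2}{r^2}\le\tau\le\frac{m^{3/2}r}D.$$

This interval always contains $\tau=m$. In contrast, take $\tau\ge m^2$ and $\lambda$ in the range of the lower bound. The worst-case risk is then of order $\lambda D^2\ge GD/\sqrt n$, even for $\sigma=0$. This is no better than learning the new task alone.

Lemma 4.1 and Theorem 4.2 of Wang and Arora [2024] assert stability and generalization for all $T$. With $G=D=\lambda=1$ and $n=m$, they give a generalization gap of $O(\log m/m)$ at constant confidence. On the realizable instance in Appendix D, the gap is a constant with probability at least $7/8$ for all large $T$. The discrepancy comes from their Equation (3), which treats $w\mapsto u(w,\mathcal S)$ as a $\frac12$-contraction. In general this map is only non-expansive.

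## 5 Implications of the Risk Bounds

### 5.1 Stochastic Optimization

Multi-pass SGD uses the update $w_{t+1}=\Pi_{\mathcal W}(w_t-\gamma\nabla f(w_t,z_{j_t}))$, where the $j_t$ are independent and uniform on $[m]$.

**Theorem 5.1.** For a smooth problem with noise at most $\nu$, SGD with $\gamma\le1/(8H)$ satisfies

$$\mathbb EF(\bar w_T)-F(w^*)\lesssim\frac{HD^2}\tau+\Big(1+\frac\tau m\Big)\big(\varepsilon_m+\gamma\nu^2\big).$$

At unit scale and step size of order $1/\sqrt m$, SGD therefore keeps the rate $1/\sqrt m$ for $\sqrt m$ passes. Without smoothness, it can overfit after one additional pass [Vansover-Hager et al., 2025]. Through Lemma 4.5, the theorem also covers the version of Algorithm 1 that samples one task per iteration and averages its iterates.

### 5.2 Lipschitz Losses with Unrestricted Smoothness

The improvement in Theorem 4.1 needs a bound on the smoothness.

**Corollary 5.2.** Let $m\ge2$ and $\gamma G\sqrt T\le D$. There is a distribution of differentiable convex $G$-Lipschitz losses, in dimension $\operatorname{poly}(m)$, on which both $w_T$ and $\bar w_T$ of projected GD have expected excess risk

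$$\gtrsim\ \min\{GD,\ G^2\gamma T/m\}.$$

This matches the last term in the upper bound of Bassily et al. [2020].

## 6 Conclusion

For smooth convex losses on a ball, we determined the worst-case expected excess risk of projected GD with step size at most $1/H$, at all training times $\tau\ge1$. Beyond time $m$, it is the statistical rate $\varepsilon_m$ multiplied by $\tau/m$, until it saturates. The same law governs the overfitting of proximal meta-learning with exact adaptation, in the range of Theorem 4.6.

Our hard instances are maxima of very many affine functions, and their constants are large. It remains open whether they exist in dimension linear in $m$. High-probability bounds and inexact task-specific learning are also left for future work.

## References

- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
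- J. Baxter. A model of inductive bias learning. JAIR, 2000.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. Preprint, 2026.
- L. Decreusefond, H. Halconruy. Malliavin and Dirichlet structures for independent random variables. Stochastic Processes and their Applications, 2019.
- G. Denevi, C. Ciliberto, R. Grazzi, M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.
- G. Denevi, D. Stamos, M. Pontil. Online parameter-free learning of multiple low variance tasks. UAI, 2020.
- A. Fallah, A. Mokhtari, A. Ozdaglar. Generalization of model-agnostic meta-learning algorithms: recurring and unseen tasks. NeurIPS, 2021.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
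- V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
- M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.
- Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- A. Maurer. Algorithmic stability and meta-learning. JMLR, 2005.
- K. Nikolakakis, F. Haddadpour, A. Karbasi, D. Kalogerias. Beyond Lipschitz: sharp generalization and excess risk bounds for full-batch GD. ICLR, 2023.
- M. Schliserman, T. Koren. Stability vs implicit bias of gradient methods on separable data and beyond. COLT, 2022.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. ALT, 2025.
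- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.
- S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass SGD in stochastic convex optimization. ICML, 2025.
- Y. Wang, R. Arora. On the stability and generalization of meta-learning. NeurIPS, 2024.
- P. Zhang, J. Teng, J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. Preprint, 2023.
- P. Zhou, X. Yuan, H. Xu, S. Yan, J. Feng. Efficient meta learning via minibatch proximal update. NeurIPS, 2019.

# Supplementary Material

## A Missing Proofs of Section 3

The operators $\partial_i$ are commuting orthogonal projections in $L^2$, and

$$\langle\partial_iX,\partial_iY\rangle_2=\tfrac12\,\mathbb E\langle X-X^{(i)},Y-Y^{(i)}\rangle. \tag{4}$$

Put $\mathcal I(X)=\sum_i\|\partial_iX\|_2^2$. By (4), we have $\operatorname{Stab}(w)=2\mathcal I(w)/m$ and $\mathcal I(\Pi_{\mathcal W}X)\le\mathcal I(X)$.

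*Proof of Lemma 3.1.* For $j\ne i$, the vectors $g_j$ and $g_j^{(i)}$ are gradients of the same convex $H$-smooth function, at $w$ and $w^{(i)}$. Co-coercivity and (4) give

$$\langle\partial_iw,\partial_ig_j\rangle_2\ge\|\partial_ig_j\|_2^2/H.$$

These terms sum to at least $Q/H$. The diagonal terms satisfy

$$\sum_i\langle\partial_iw,\partial_ig_i\rangle_2=\Big\langle w,\sum_i\partial_ig_i\Big\rangle_2\ge-D\,\Big\|\sum_i\partial_ig_i\Big\|_2.$$

Since the projections are self-adjoint and commute,

$$\langle\partial_ig_i,\partial_jg_j\rangle_2=\langle\partial_jg_i,\partial_ig_j\rangle_2\le\tfrac12\|\partial_jg_i\|_2^2+\tfrac12\|\partial_ig_j\|_2^2.$$

Summing over $i,j$ gives $\|\sum_i\partial_ig_i\|_2^2\le V+Q$. ∎

We next record three standard estimates. Define

$$h(w,z)=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle.$$

This function is nonnegative and $H$-smooth, so $\|\nabla h\|^2\le2Hh$. For a $\mathcal W$-valued random vector $w$, put

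$$\widehat h(w)=\frac1m\sum_j\mathbb E\,h(w,z_j),\qquad e(w)=\widehat h(w)+\mathbb E\langle\nabla F(w^*),w-w^*\rangle.$$

The last term is nonnegative by optimality of $w^*$. The vector $\nabla\widehat F(w^*)-\nabla F(w^*)$ has mean zero and second moment at most $\nu^2/m$. Therefore

$$0\le\widehat h(w)\le e(w)\le\mathbb E\big[\widehat F(w)-\widehat F(w^*)\big]+\frac{\nu D}{\sqrt m}. \tag{5}$$

From $\nabla f(w,z)=\nabla f(w^*,z)+\nabla h(w,z)$ we get

$$\frac1m\sum_j\mathbb E\|\nabla f(w,z_j)-\nabla F(w^*)\|^2\le2\nu^2+4H\,\widehat h(w). \tag{6}$$

Finally, let $w^+=\Pi_{\mathcal W}(w-\gamma(\nabla\widehat F(w)+\delta))$ and $v\in\mathcal W$. Smoothness, convexity and the optimality condition of the projection give

$$\widehat F(w^+)-\widehat F(v)\le\frac{\|w-v\|^2-\|w^+-v\|^2}{2\gamma}-\frac{1-\gamma H}{2\gamma}\|w^+-w\|^2-\langle\delta,w^+-v\rangle. \tag{7}$$

*Proof of Theorem 3.2.* Define $g_j,V,Q$ at $w=w_t$, and write $\widehat h_t=\widehat h(w_t)$. Since $\partial_i$ is a projection that annihilates constants, (6) gives $V\le2m\nu^2+4Hm\widehat h_t$.

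The inequality $\|x+y\|^2\le3\|x\|^2+\frac32\|y\|^2$ and Cauchy–Schwarz give

$$\mathcal I(\nabla\widehat F(w_t))\le\frac{3V}{m^2}+\frac{3Q}{2m}.$$

Expanding $\mathcal I(w_t-\gamma\nabla\widehat F(w_t))$ and applying Lemma 3.1, we obtain

$$\mathcal I(w_{t+1})\le\mathcal I(w_t)-\frac{2\gamma}m\Big(\frac QH-D\sqrt Q-D\sqrt V\Big)+\gamma^2\Big(\frac{3Q}{2m}+\frac{3V}{m^2}\Big). \tag{8}$$

As $\gamma\le1/H$, the terms containing $Q$ total at most

$$\frac\gamma m\Big(2D\sqrt Q-\frac Q{2H}\Big)\le\frac{2\gamma HD^2}m.$$

The terms containing $V$ satisfy

$$\frac{2\gamma D\sqrt V}m\le\gamma\Big(\frac{3\nu D}{\sqrt m}+\frac{2HD^2}m+2\widehat h_t\Big),\qquad\frac{3\gamma^2V}{m^2}\le\frac{6\gamma\nu D}{\sqrt m}+12\gamma\widehat h_t.$$

The second bound uses $\nu\le HD\sqrt m$. Hence

$$\mathcal I(w_{t+1})\le\mathcal I(w_t)+10\gamma\varepsilon_m+14\gamma\widehat h_t.$$

Now telescope (7) with $\delta=0$ and $v=w^*$. Together with (5) and $\widehat h_0\le HD^2/2$, this yields

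$$\gamma\sum_{t<T}\widehat h_t\le D^2+\gamma T\,\frac{\nu D}{\sqrt m}.$$

Since $\mathcal I(w_0)=0$, we conclude that $\mathcal I(w_T)\le14D^2+24\gamma T\varepsilon_m$. ∎

*Proof of Lemma 3.3.* Smoothness and $\|\nabla h\|^2\le2Hh$ imply

$$h(w^{(i)},z_i)\le2h(w,z_i)+H\|w-w^{(i)}\|^2.$$

The vector $w^{(i)}$ is independent of $z_i$ and has the law of $w$. Take expectations, average over $i$, and add $\mathbb E\langle\nabla F(w^*),w-w^*\rangle\ge0$ to both sides. This gives

$$\mathbb EF(w)-F(w^*)\le2e(w)+H\operatorname{Stab}(w). \tag{9}$$

The claim follows from (5). ∎

## B Missing Proofs of Section 4.1

*Proof of Theorem 4.1.* Inequality (7) with $v=w_t$ shows that $\widehat F(w_t)$ is non-increasing. With $v=w^*$, it then gives

$$\widehat F(w_T)-\widehat F(w^*)\le\frac{HD^2}{2\tau}. \tag{10}$$

Since $\operatorname{Stab}\le4D^2$, Lemma 3.3 bounds the excess risk by a constant times $HD^2/\tau+\nu D/\sqrt m+HD^2$. This proves (2) when $\nu>HD\sqrt m$, or when the minimum in (2) equals $HD^2$. Otherwise, combine Lemma 3.3 with Theorem 3.2 and use $1/m\le1/\tau+\tau/m^2$. ∎

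## C Missing Proofs of Section 4.2

### C.1 The codes

*Proof of Lemma 4.2.* Take an orthonormal family $(e_R)$ indexed by subsets of $[N]$. For $l\in[k]$ and $\theta\in A$, set

$$\psi_{l,A}=\binom ml^{-1/2}\sum_{R\subseteq A,\,|R|=l}e_R,\qquad\chi_{l,\theta,A}=\frac ml\binom ml^{-1/2}\sum_{\theta\in R\subseteq A,\,|R|=l}e_R,$$

and $x_{l,\theta,A}=\psi_{l,A}-\chi_{l,\theta,A}$. Each $R$ has $l$ elements, so $\sum_{\theta\in A}x_{l,\theta,A}=0$.

Fix $\theta\in A\cap A'$. Write $j=|A\setminus A'|$, $r=j/m$, $\rho=\rho_k(A,A')$ and

$$\pi_l=\binom{m-1-j}{l-1}\Big/\binom{m-1}{l-1}.$$

With primes referring to $A'$, counting common subsets gives

$$\langle\psi_l,\psi_l'\rangle=(1-r)\pi_l,\qquad\langle\chi_l,\psi_l'\rangle=\pi_l,\qquad\langle\chi_l,\chi_l'\rangle=\frac ml\pi_l.$$

Here $(1-r)\pi_l$ is the probability that a random $l$-subset of $A$ lies in $A'$. Likewise, $\pi_l$ is that probability for a random $(l-1)$-subset of $A\setminus\{\theta\}$. Union bounds give

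$$1-(1-r)\pi_l\le\rho,\qquad\pi_l\ge1-2(l-1)r.$$

Consequently $\langle x_l,\psi_l'\rangle=-r\pi_l$, $\|x_l\|^2\le m/l$ and $\|\psi_l-\psi_l'\|^2\le2\rho$. Also,

$$\|x_l-x_l'\|^2=2\Big(\frac ml-1\Big)(1-\pi_l)+2r\pi_l\le\frac{2m\rho}l,\qquad r\sum_{l\le k}\pi_l\ge\int_0^{kr}(1-2y)_+\,dy\ge\frac\rho4.$$

Put $\omega_l=(lk)^{-1/4}$ and $\Sigma=\sum_{l\le k}\omega_l^2\in[1,2]$. Define

$$\Psi_A=\Sigma^{-1/2}\sum_{l\le k}\omega_l\psi_{l,A},\qquad X_{\theta,A}=\frac1{2\sqrt{km}}\sum_{l\le k}\omega_l^{-1}x_{l,\theta,A}.$$

Different values of $l$ give orthogonal vectors, and $\omega_l^{-2}/(kl)=\omega_l^2$. So $\Psi_A$ is a unit vector, (a) holds, and

$$\|X\|^2\le\tfrac12,\qquad\|X-X'\|^2\le\rho,\qquad\|\Psi-\Psi'\|^2\le2\rho,\qquad\langle X,\Psi'\rangle\le-\frac\rho{12\sqrt{km}}.$$

For $k=1$ these vectors lie in dimension $N$, and we are done.

For $k>1$ there are at most $(m+1)N^m$ vectors, all of norm at most 1. The Johnson–Lindenstrauss lemma provides a linear map into dimension $O(\epsilon^{-2}m\log m)$ that preserves their inner products and squared norms within $\epsilon$. Apply this map, normalize each $\Psi_A$, and project each $X_{\theta,A}$ onto the orthogonal complement of the new $\Psi_A$.

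Property (a) now holds exactly, and all inner products have changed by $O(\epsilon)$. For $A\ne A'$ we have $\rho/\sqrt{km}\ge m^{-2}$. Thus (b), (c) and the norm bound hold when $\epsilon$ is a small constant times $m^{-2}$. For $A=A'$, property (b) is trivial and (c) follows from (a). ∎

### C.2 Interpolation and blocks

In this subsection and the next, smoothness is normalized to 1 and $\gamma\le1$. The *envelope* of a convex function $\ell$ is $\min_{u\in\mathbb R^d}\ell(u)+\frac12\|u-w\|^2$. We write $\operatorname{prox}_\ell(w)$ for the minimizer, so the gradient of the envelope is $w-\operatorname{prox}_\ell(w)$.

For a family of positions, gradients and values $(w_p,g_p,\phi_p)$, define the *slack*

$$B(p,p')=\phi_{p'}-\phi_p-\langle g_p,w_{p'}-w_p\rangle-\tfrac12\|g_p-g_{p'}\|^2.$$

If we concatenate positions and gradients and add values, then slacks add.

**Lemma C.1** (cf. Taylor et al. [2017]). Suppose all slacks are nonnegative and the gradients are bounded. Then

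$$\ell(u)=\sup_p\Big\{\phi_p-\tfrac12\|g_p\|^2+\langle g_p,u-(w_p-g_p)\rangle\Big\}$$

is finite and convex. For every $p$, it satisfies $\ell(w_p-g_p)=\phi_p-\frac12\|g_p\|^2$ and $\operatorname{prox}_\ell(w_p)=w_p-g_p$.

*Proof.* At $u=w_{p'}-g_{p'}$, the affine function indexed by $p'$ exceeds the one indexed by $p$ by exactly $B(p,p')$. It therefore attains the supremum, so $g_{p'}\in\partial\ell(w_{p'}-g_{p'})$. Bounded slopes make $\ell$ finite everywhere. ∎

Fix $K=4^{12}$. A *block* has a length $M\in\mathbb N$ with $\Lambda:=\gamma M\ge32m$, and an amplitude $a>0$. It also has unit vectors $\Psi_A$, and vectors $X_{\theta,A}$ of norm at most 1, that satisfy Lemma 4.2(a). There are two kinds:

- An *ordinary* block has $Y_{\theta,A}=\Psi_A$.
- A *seed* block uses the code of order 1 and has $Y_{\theta,A}=\sqrt m\,e_\theta$.

In both cases, $\frac1m\sum_{\theta\in A}Y_{\theta,A}=\Psi_A$, $\langle Y_{\theta,A},\Psi_A\rangle=1$ and $\|Y_{\theta,A}\|^2\le\Lambda$.

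For integers $t\ge0$, define

$$v_t=\frac{a\,(\min\{t-M,\,2M-t\})_+}{\gamma\lfloor M^2/4\rfloor},\qquad\alpha_t=\gamma\sum_{i<t}v_i,$$

$$\beta_t=\frac a{\sqrt\Lambda}\Big(\min\Big\{1,\ \frac tM-2,\ 9-\frac tM\Big\}\Big)_+.$$

The sequence $\alpha_t$ rises from $0$ to $a$ during $[M,2M]$, and $v_t\le4a/\Lambda$. The sequence $\beta_t$ vanishes outside $(2M,9M)$ and equals $a/\sqrt\Lambda$ on $[3M,8M]$. In particular, $\beta_t\le\alpha_t/\sqrt\Lambda$.

Each block has one further coordinate, its *clock*:

$$c_t=Ka\big(1-(1-1/M)^t\big),\qquad q(c)=\frac{(c-Ka)^2}{2\Lambda}.$$

For a fixed label $\theta$, the block assigns to each $p=(A,t)$ with $\theta\in A$ the data

$$w_p=(\alpha_t\Psi_A,\ c_t),\qquad g_p=\big(\beta_tX_{\theta,A}-v_tY_{\theta,A},\ q'(c_t)\big),\qquad\phi_p=\gamma\sum_{i\ge t}v_i^2+q(c_t).$$

An additional index $*$ has position $(0,Ka)$, gradient $0$ and value $0$. Positions do not depend on $\theta$, and $w_{(A,0)}=0$. Writing $g^\theta_p$ for the gradient assigned to label $\theta$, we have

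$$w_{(A,t+1)}=w_{(A,t)}-\frac\gamma m\sum_{\theta\in A}g^\theta_{(A,t)}. \tag{11}$$

**Lemma C.2.** In a block, $B(p,p')\ge0$ if $p$ or $p'$ is $*$. For $p=(A,t)$ and $p'=(A',t')$, let $\mathbb 1_M$ be the indicator of $\{M<t<2M,\ t'>M\}$. Then $B(p,p')\ge\text{credit}-\text{cost}$, as follows.

- The cost is $0$ for a seed block. For an ordinary block it is $\frac{4a^2}\Lambda\|\Psi_A-\Psi_{A'}\|^2\,\mathbb 1_M$.
- The credit is $0$ if $X\equiv0$. If the block uses a code of order $k$ and $\Lambda\ge2^{20}km$, it is $\frac{48a^2}\Lambda\rho_k(A,A')\,\mathbb 1_{4M}$.

*Proof.* The clock contributes

$$\frac1{2\Lambda}\Big(1-\frac1\Lambda\Big)(c-c')^2\ge\frac{(c-c')^2}{4\Lambda}$$

to the slack. For $t\le9M$ we have $K(1-1/M)^t\ge K4^{-9}=64$.

Consider first a pair formed by $(A,t)$ and $*$, in either order. The rest of the slack is at least

$$-\gamma\sum_{i\ge t}v_i^2-v_t\alpha_t-\beta_t^2-v_t^2\|Y\|^2\ge-\frac{25a^2}\Lambda.$$

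The left side vanishes for $t\ge9M$. For $t<9M$, the clock contributes at least $1024a^2/\Lambda$. This proves the first claim.

Now let primes refer to $(A',t')$, and put

$$\delta=\frac{|\min\{t,9M\}-\min\{t',9M\}|}M.$$

The definitions give

$$|c-c'|\ge64a\delta,\qquad|\alpha-\alpha'|\le4a\delta,\qquad|\beta-\beta'|\le\frac{a\delta}{\sqrt\Lambda}.$$

Also, $|v_t-v_i|\le8a\delta/\Lambda$ for every $i$ between $t$ and $t'$. Apart from the clock, the slack equals

$$\Big[\gamma\sum_{i\ge t'}v_i^2-\gamma\sum_{i\ge t}v_i^2+v(\alpha'-\alpha)\Big]-\beta\alpha'\langle X,\Psi'\rangle-v\alpha'\big(1-\langle Y,\Psi'\rangle\big)-\tfrac12\|\beta X-vY-\beta'X'+v'Y'\|^2.$$

The bracket is $\pm\gamma\sum_i(v_t-v_i)v_i$, summed over $\min\{t,t'\}\le i<\max\{t,t'\}$. Its absolute value is at most $32a^2\delta^2/\Lambda$. The halved squared norm is at most

$$2(\beta-\beta')^2+2\Lambda(v-v')^2+2\beta\beta'\|X-X'\|^2+2vv'\|Y-Y'\|^2.$$

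The first two summands total at most $130a^2\delta^2/\Lambda$. The clock contributes at least $1024a^2\delta^2/\Lambda$, which covers them and the bracket. Thus

$$B(p,p')\ge\Big[-\beta\alpha'\langle X,\Psi'\rangle-2\beta\beta'\|X-X'\|^2\Big]-\Big[v\alpha'(1-\langle Y,\Psi'\rangle)+2vv'\|Y-Y'\|^2\Big].$$

The second bracket vanishes for a seed block, because $\theta\in A'$. For an ordinary block it equals $v(\alpha'/2+2v')\|\Psi-\Psi'\|^2$, which is at most the stated cost.

For a code of order $k$ with $\Lambda\ge2^{20}km$, Lemma 4.2 bounds the first bracket from below by

$$\beta\rho_k\Big(\frac{\alpha'}{16\sqrt{km}}-6\beta'\Big)\ge\frac{58\,\beta\alpha'\rho_k}{\sqrt\Lambda}\ge0.$$

When $\mathbb 1_{4M}=1$, we have $\beta=a/\sqrt\Lambda$ and $\alpha'=a$. This gives the stated credit. ∎

### C.3 The hard instances

**Proposition C.3.** Let $m\ge2$, $\tau=\gamma T\ge C_1m$ and $d_0\ge1$. Suppose that $\nu=0$ or $m^{-1/2}\le\nu\le m^{1/2}$. There is $a\in(0,1]$ with

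$$a^2\gtrsim\min\{1,\tau/m^2\}\ \text{ and }\ a^2\ge1/m\quad\text{if }\nu=0,\qquad a^2\gtrsim\min\{1,\nu\tau/m^{3/2}\}\quad\text{if }\nu>0,$$

such that the following objects exist in dimension $\operatorname{poly}(m,d_0)$ for every $\kappa\in(0,a/8]$:

- a point $w^*$ with $\|w^*\|\le2K$;
- mutually orthogonal $d_0$-dimensional subspaces $\mathcal X_\theta$, for $\theta\in[N]$;
- convex functions $\tilde\ell_\theta$ and $P_\theta\ge0$, with $P_\theta=0$ on $w^*+\mathcal X_\theta$.

Call $\xi\in\mathcal X_\theta$ a *tilt* for $\theta$ if $\|\xi\|=\nu$. Put $\tilde\ell_{\theta,\xi}=\tilde\ell_\theta-\langle\xi,\cdot\rangle$ and $\ell_{\theta,\xi}=\tilde\ell_{\theta,\xi}+P_\theta$. These objects have three properties.

1. There are $b_1\in[0,1]$ and $b_2\in[0,3]$ such that, whenever $\xi$ is a tilt or zero, both $\tilde\ell_{\theta,\xi}$ and $\ell_{\theta,\xi}$ have proximal point $w^*+b_1\xi$ at $w^*$ and are minimized at $w^*+b_2\xi$.

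2. Run unprojected GD on the envelopes of $\ell_{\theta_j,\xi_j}$, where $\theta_1,\dots,\theta_m$ are distinct and the $\xi_j$ are tilts. Then $\|w_t\|\le2K$ for all $t$. For $t\ge T$, $w\in\{w_t,\bar w_t\}$, any other label $\theta$ and any tilt $\xi$ for it,
$$P_\theta\big(\operatorname{prox}_{\ell_{\theta,\xi}}(w)\big)\ge\kappa a/8.$$

3. If $\nu\le1$, then $\ell_{\theta,0}$ is $(K+\kappa)$-Lipschitz. If $\nu=0$, it is $(K/(am)+\kappa)$-Lipschitz and vanishes at $w^*$.

*Proof.* Both constructions end with a *final block*. This is an ordinary block of amplitude $a$ with $X\equiv0$. Its unit vectors, denoted $\Phi_A$, satisfy $|\langle\Phi_A,\Phi_{A'}\rangle|\le1/4$ for $A\ne A'$. Normalized random sign vectors provide such a family in dimension $O(m\log m)$. If the block has length $M$, its cost is zero for $A=A'$ and otherwise at most

$$\frac{10a^2}{\gamma M}\,\mathbb 1_M. \tag{12}$$

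We will have $2M\le T/8$ in both cases.

**The case $\nu=0$.** Let $k=4^J$ be the largest power of 4 not exceeding $\min\{m,\tau/(C_1m)\}$. Put $M_0=\lceil2^{20}m/\gamma\rceil$.

For $i=0,\dots,J$, take a block with a code of order $4^i$, length $M_i=4^iM_0$ and amplitude $a_i=2^{i-J}$. Block 0 is a seed block, and the others are ordinary. Append a final block with $M=4M_J$ and $a^2=k/m$. Then

$$2\gamma M\le2^{24}km\le\tau/8.$$

Writing $\Lambda_i=\gamma M_i$, we have $\Lambda_i\ge2^{20}4^im$ and $a_i^2/\Lambda_i=1/\Lambda_J$ for all $i$. Each cost is covered by the credit of the preceding block:

- Block 0 has no cost.
- For $i<J$, block $i+1$ has cost at most $12\rho_{4^{i+1}}\mathbb 1_{4M_i}/\Lambda_J\le48\rho_{4^i}\mathbb 1_{4M_i}/\Lambda_J$. This is the credit of block $i$.
- For $A\ne A'$ we have $\rho_k\ge k/m=a^2$. So the credit of block $J$ covers (12).

All slacks of the concatenated data are therefore nonnegative. Let $\tilde\ell_\theta$ be given by Lemma C.1, and let $w^*$ be the position of $*$. The subspaces $\mathcal X_\theta$ can be unused coordinates.

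The point $w^*$ minimizes $\tilde\ell_\theta$ with value 0. By (11), GD on the envelopes of the $\tilde\ell_{\theta_j}$ follows the positions for $A=\{\theta_1,\dots,\theta_m\}$. Every position has squared norm at most $\frac73(1+K^2)\le4K^2$.

At any time, at most two of the blocks $0,\dots,J$ have a nonzero gradient outside their clock. Each such gradient has norm at most $5/\sqrt{\Lambda_J}$. The clocks of these blocks together contribute norm at most $K/\sqrt{\Lambda_J}$, and so does the final block. Hence the Lipschitz constant of $\tilde\ell_\theta$ is at most

$$\frac{3K}{\sqrt{\Lambda_J}}\le\frac K{\sqrt{km}}=\frac K{am}.$$

**The case $\nu>0$.** Put $b=\nu/(4\sqrt m)\le1/4$. Take a final block with

$$M=\lfloor T/16\rfloor,\qquad a^2=\min\Big\{1,\frac{b\gamma M}{80m}\Big\}.$$

Note that $\gamma M\ge\tau/32\ge32m$. Adjoin a variable $x=(x_\theta)_{\theta\in[N]}$ with $x_\theta\in\mathcal X_\theta$, and define

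$$q_\theta(x)=\frac b2\|x\|^2+\frac18\|x_\theta\|^2.$$

The Hessian of $q_\theta$ has eigenvalues in $[b,1/2]$. So the data $(x,\nabla q_\theta(x),q_\theta(x))$ have slack at least $\frac b4\|x-x'\|^2$.

Let $U_A$ be the set of $x$ with $x_\theta=0$ for $\theta\notin A$, and $\|x_\theta\|\ge1/(2\sqrt m)$ for $\theta\in A$. Concatenate the data of every $x$ with $\|x\|\le3+4\nu$ with those of every index of the final block, subject to one restriction: the index $(A,t)$ with $t>M$ requires $x\in U_A$.

A cost arises only when $t,t'>M$ and $A\ne A'$. In that case $\|x-x'\|^2\ge1/(2m)$, and the resulting slack $b/(8m)$ covers (12). Let $\tilde\ell_\theta$ be given by Lemma C.1, and let $w^*$ be the position with $x=0$ and index $*$. For $\nu\le1$, all gradients have norm at most $K$.

Tilting shifts the proximal map:

$$\operatorname{prox}_{\tilde\ell_{\theta,\xi}}(w)=\operatorname{prox}_{\tilde\ell_\theta}(w+\xi).$$

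Suppose $w+\xi$ is a data position. Then the envelope of $\tilde\ell_{\theta,\xi}$ has the prescribed gradient at $w$ in the final block, and its gradient in $x$ is

$$bx+\tfrac14x_\theta-\big(\tfrac34-b\big)\xi. \tag{13}$$

Using the index $*$ gives property 1 for $\tilde\ell_{\theta,\xi}$, with $b_1=\frac34-b$ and $b_2=(b+\frac14)^{-1}-1$.

Averaging (13) over the sample gives a recursion solved by $x_t=\omega_t\sum_j\xi_j$, where

$$\omega_t=\omega_\infty\Big[1-\Big(1-\gamma b-\frac\gamma{4m}\Big)^t\Big],\qquad\omega_\infty=\frac{3-4b}{\nu\sqrt m+1}.$$

Since $\omega_\infty\nu\sqrt m\in[1,3]$, we have $\|x_t\|\le3$. For $t>M$ we have $\omega_t\ge\omega_\infty/2$, so $x_t+\xi_j\in U_A$ for every $j$. All required points are thus data positions. By induction and (11), GD follows $x_t$ together with the positions of the final block for $A$. Its iterates have norm at most $2K$.

**The penalty.** In both cases, let $y$ be the non-clock component of the final block, and define

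$$P_\theta(w)=\kappa\max_{A'\not\ni\theta}\big(\langle\Phi_{A'},y\rangle-a/2\big)_+.$$

This function is $\kappa$-Lipschitz and vanishes when $y=0$.

Every proximal point $w_p-g_p$ in the data for $\theta$ has either $y=0$ or $y=(\alpha_t+v_t)\Phi_A$ with $\theta\in A$. Since $\alpha_t+v_t\le2a$, the penalty vanishes there. Adding the nonnegative function $P_\theta$ therefore changes none of these proximal points. This proves properties 1 and 3, and shows that the trajectory is unchanged.

For $t\ge T$, both $w_t$ and $\bar w_t$ have $y=\alpha\Phi_A$ with $\alpha\ge7a/8$, because $2M\le T/8$. The function $\ell_{\theta,\xi}$ is Lipschitz in $y$ with constant at most $\max_tv_t+\kappa\le a/4$. Its proximal map thus moves $y$ by at most $a/4$. For $\theta\notin A$, the penalty at the proximal point is at least

$$\kappa\Big(\frac{7a}8-\frac a4-\frac a2\Big)=\frac{\kappa a}8.\qquad\blacksquare$$

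### C.4 The lower bounds

By rescaling lengths and losses, we may assume $H=1$ and $D=10K$. We apply Proposition C.3 with $d_0=1$ and $\kappa=a/8$.

Let $z=(\theta,\xi)$ have a uniform label and a tilt with a uniform sign. Let $f(\cdot,z)$ and $\tilde f(\cdot,z)$ be the envelopes of $\ell_{\theta,\xi}$ and $\tilde\ell_{\theta,\xi}$. By property 1, they have the same value at $w^*$ and the same gradient $-b_1\xi$ there. This gradient has mean zero. So $w^*$ minimizes both $F$ and $\mathbb E\tilde f$, and the noise is at most $\nu$.

From the definition of the envelope,

$$f(w,z)\ge\tilde f(w,z)+P_\theta\big(\operatorname{prox}_{\ell_{\theta,\xi}}(w)\big).$$

The training labels are distinct with probability at least $7/8$. On that event the projection is inactive, and a fresh label is new with probability at least $7/8$. Property 2 then gives

$$F(w)-F(w^*)\ge\frac78\cdot\frac{\kappa a}8\qquad\text{for }w\in\{w_t,\bar w_t\},\ t\ge T. \tag{14}$$

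*Proof of Theorem 4.3.* Take $\nu=0$. Properties 1 and 3 show that the problem is realizable. The risk bound is (14), and $\widehat F(w_t)\to0$ by (10). ∎

*Proof of Theorem 4.4.* It suffices to attain each term separately, since the largest term is comparable to the sum.

For the first term, take $f(w)=(w-D)^2/(4\tau)$ on $[-D,D]$. Then $D-w_T=D(1-\frac1{2T})^T\ge D/2$, so the excess risk is at least $D^2/(16\tau)$.

For the second term, take $f(w,z)=\nu zw$ on $[-D,D]$, where $z\in\{\pm1\}$ has mean $\pm1/(4\sqrt m)$. By Pinsker's inequality, the two laws of the sample have total variation distance at most $1/2$. Averaged over the two laws, any learner therefore has excess risk at least $\nu D/(4\sqrt m)$ with probability at least $1/4$.

If $\tau<C_1m$, the first two terms dominate the third up to a constant. Otherwise, Theorem 4.3 gives $\min\{1,\tau/m^2\}$, and it remains to attain $\min\{1,\nu\tau/m^{3/2}\}$.

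- For $\nu<m^{-1/2}$, it is dominated by $\min\{1,\tau/m^2\}$.
- For $\nu>m^{1/2}$, it is dominated by the second term.
- In the remaining range, it follows from (14). ∎

## D Missing Proofs of Section 4.3

*Proof of Lemma 4.5.* Fix $w$, and let $u,u'$ solve (1) on two samples that differ in one example. Adding the two strong convexity inequalities gives

$$\lambda\|u-u'\|^2\le\frac{2G}n\|u-u'\|.$$

The losses of $u$ and $u'$ thus differ by at most $2G^2/(\lambda n)$. Exchanging a training example with a fresh one, we get

$$\mathbb EL(u(w,\mathcal S),\mathcal D)\le\mathbb EL(u(w,\mathcal S),\mathcal S)+\frac{2G^2}{\lambda n}.$$

Next, $f(w,\mathcal S)=L(u(w,\mathcal S),\mathcal S)+\|\nabla f(w,\mathcal S)\|^2/(2\lambda)$. Also,

$$F(w^*)\le F(\bar w)\le\mathbb EL(u_{\mathcal D},\mathcal D)+\lambda\sigma^2/2.$$

Combining these facts,

$$\mathcal E_{\rm risk}(w)+\frac1{2\lambda}\mathbb E\|\nabla f(w,\mathcal S)\|^2\le F(w)-F(w^*)+2\lambda s^2.$$

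Both terms on the left are nonnegative. Dropping the second gives the risk bound. Dropping the first at $w=w^*$ gives the noise bound. ∎

*Proof of Theorem 4.6.* The right-hand side of (3) is of order

$$\lambda\left[s^2+\frac{D^2}\tau+\min\Big\{D^2,\ \frac\tau m\Big(\frac{sD}{\sqrt m}+\frac{D^2}m\Big)\Big\}\right].$$

The upper bound follows from Lemma 4.5 and Theorem 4.1. The additional term $sD/\sqrt m$ is absorbed using

$$\frac{sD}{\sqrt m}\le s^2+\frac{D^2}m,\qquad\frac1m\le\frac1\tau+\min\Big\{1,\frac\tau{m^2}\Big\}.$$

For the lower bound, rescale so that $\lambda=1$ and $D=10K$. The assumptions become $D\le G\le D\sqrt n$ and $\sigma\le D$. Put

$$\nu=\max\{\sigma,G/\sqrt n\}/D,$$

so that $\nu\le1$ and $\nu\asymp s$. Let $d_0=4(m+1)n^2$. Each example carries a vector $\xi\in\mathbb R^{d_0}$, generated in one of two ways.

- *Between-task variation*, used if $\nu=\sigma/D$. The task draws $\xi=\pm\nu e_1$ once, and all its examples carry this vector.
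- *Within-task variation*, used otherwise. Each example draws $\xi$ independently and uniformly from $\{\pm\nu\sqrt n\,e_i:i\le d_0\}$.

In the second model, with probability at least $7/8$, no coordinate repeats within any of the $m$ training samples or the test sample. In both models, therefore, all $m+1$ sample means $\bar\xi$ have norm exactly $\nu$ with probability at least $7/8$. In both models $\|\xi\|\le G/D$.

**The term $s^2$.** Use the loss $\frac14\|u\|^2-\langle\xi,u\rangle$, which is $G$-Lipschitz on $\mathcal W$. The task minimizer is $u_{\mathcal D}=2\xi$ in the first model and $0$ in the second, so the spread is at most $\sigma$.

When $\|\bar\xi\|=\nu$, we have $u(w,\mathcal S)=\frac23(w+\bar\xi)\in\mathcal W$. The excess loss is $\frac14\|u-u_{\mathcal D}\|^2$. By sign symmetry of $\bar\xi$, its expectation is $\gtrsim\nu^2$ for every $w\in\mathcal W$.

**The term $D^2/\tau$.** Use a single deterministic task with loss $(u-D)^2/(4\tau)$ on $[-D,D]$. Here $D-u(w,\mathcal S)=(D-w)/(1+\frac1{2\tau})$. It follows that $D-w_T\ge D(1-\frac1{2T})^T\ge D/2$. The excess transfer risk is at least $D^2/(36\tau)$.

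**The overfitting term.** If $\tau<C_1m$, the preceding terms dominate it up to a constant. Otherwise, apply Proposition C.3 with $\kappa=a/8$, and give each task a uniform label $\theta$.

For the *realizable instance*, use the proposition with noise parameter $0$, and let every example of the task have loss $\ell_{\theta,0}$. For the *noisy instance*, which is needed only when $\nu\ge m^{-1/2}$, use the proposition with parameter $\nu$. Generate $\xi\in\mathcal X_\theta$ as above, and give the example the loss $\ell_{\theta,0}-\langle\xi,\cdot\rangle$. All losses are Lipschitz with constant at most $K+1+G/D\le G$.

The population loss of a task is $\ell_{\theta,\xi_0}$, where $\xi_0$ is zero or, under between-task variation, a tilt. By property 1, its minimizer is $w^*$ in the first case, and is within $3\nu\le\sigma$ of $w^*$ in the second. This point lies in $\mathcal W$, minimizes $\tilde\ell_{\theta,\xi_0}$, and has zero penalty. Hence the spread is at most $\sigma$, and the excess loss of any $u$ is at least $P_\theta(u)$.

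With probability at least $1/2$, all $m+1$ labels are distinct and all sample means are tilts. The empirical losses are then of the form $\ell_{\theta,\bar\xi}$ and are $(K+2)$-Lipschitz. Their proximal maps send the ball of radius $2K$ into $\mathcal W$. So the constraints in (1) and in Algorithm 1 are inactive, and the algorithm follows the trajectory of property 2. This gives

$$\mathbb E\,\mathcal E_{\rm risk}(w_T)\ge a^2/128.$$

The two instances yield $\min\{1,\tau/m^2\}$ and $\min\{1,s\tau/m^{3/2}\}$ up to constants, as required. ∎

For the comparison in Section 4.3, take the realizable instance with $\tau\ge C_1m^2$. With probability at least $7/8$ the training labels are distinct, and the transfer risk then stays above a positive constant for all $t\ge T$. The average training loss after adaptation is at most $\widehat F(w_t)$, which tends to zero by (10).

## E Missing Proofs of Section 5

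*Proof of Theorem 5.1.* Apply (7) with $v=w^*$ and $\delta=\nabla f(w_t,z_{j_t})-\nabla\widehat F(w_t)$. We have $\mathbb E\langle\delta,w_t-w^*\rangle=0$ and

$$-\langle\delta,w_{t+1}-w_t\rangle\le\gamma\|\delta\|^2+\frac{\|w_{t+1}-w_t\|^2}{4\gamma}.$$

The right side of (6) bounds $\mathbb E\|\delta\|^2$. Using (5) and $4\gamma H\le1/2$, we obtain

$$e(w_{t+1})\le\frac{\mathbb E\|w_t-w^*\|^2-\mathbb E\|w_{t+1}-w^*\|^2}{2\gamma}+2\gamma\nu^2+\frac{\nu D}{\sqrt m}+\frac12\widehat h_t.$$

Sum over $t$, using $\widehat h_t\le e(w_t)$ and $\widehat h_0\le HD^2/2$. With $Z=D^2+\gamma T(\varepsilon_m+\gamma\nu^2)$, this gives

$$\gamma\sum_{t=1}^Te(w_t)\lesssim Z,\qquad\gamma\sum_{t<T}\widehat h_t\lesssim Z.$$

Next, expand $\mathcal I(w_t-\gamma\nabla f(w_t,z_{j_t}))$ and average over $j_t$. The result is (8) with its last term replaced by $\gamma^2(Q+V)/m$. The same estimates give

$$\mathcal I(w_{t+1})\le\mathcal I(w_t)+4\gamma\varepsilon_m+6\gamma\widehat h_t+2\gamma^2\nu^2.$$

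Hence $\operatorname{Stab}(w_t)\lesssim Z/m$ for all $t\le T$. By (9) and convexity of $F$,

$$\mathbb EF(\bar w_T)-F(w^*)\lesssim Z\Big(\frac1{\gamma T}+\frac Hm\Big).$$

This is the stated bound, since $HD^2/m\le\varepsilon_m$. ∎

*Proof of Corollary 5.2.* Put $\Theta=\min\{G\gamma T/D,\,m\}$, so the target is $GD\Theta/m$. If $\Theta\le\sqrt{C_1m}$, use the linear example from the proof of Theorem 4.4 with $\nu=G$. By symmetry, each output of GD has the same expected excess risk under the two laws, so either law serves for both outputs.

Otherwise, let $T'\le T$ be the least integer with $\Theta':=G\gamma T'/D\ge\Theta$. Then $\Theta'\le m+1$. Set $H=G^2\gamma T'/D^2$, so that

$$\gamma H\le1,\qquad HD=G\Theta',\qquad\gamma HT'=\Theta'^2\in[C_1m,4m^2].$$

Apply Proposition C.3 with $\nu=0$, step size $\gamma H$ and horizon $T'$. It gives $am\gtrsim\Theta'$. Since $a^2\ge1/m$, we may take $\kappa=1/(8am)$. The envelopes are then $O(1/\Theta')$-Lipschitz. The derivation of (14) holds for this $\kappa$, and gives expected excess risk $\gtrsim1/m$ for both outputs at time $T$.

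Replace each envelope $f$ by $w\mapsto H(cD)^2f(w/(cD))$, where $c$ is a sufficiently small absolute constant. The new losses are $G$-Lipschitz. The point $w^*$ lies in $\mathcal W$, and so does the trajectory when the training labels are distinct. The expected excess risk is

$$\gtrsim\frac{HD^2}m=\frac{GD\Theta'}m\ge\frac{GD\Theta}m.\qquad\blacksquare$$
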